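# Concavity of the MMSE in the Input Spectrum Characterizes Semicircular Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A large symmetric matrix is observed in independent additive noise, both being rotationally invariant with compactly supported limiting spectra. We ask whether the limiting minimum mean-square error (MMSE) is concave in the spectral distribution of the input, as the scalar MMSE is in the input distribution for every noise. When the noise spectrum is not a point mass, we show that concavity holds if and only if it is a semicircle law. The free mutual information behaves differently. It is strictly concave for every freely infinitely divisible noise spectrum of finite free entropy, but fails to be concave for some noise spectrum with a bounded density.**

***Index Terms*—Minimum mean-square error (MMSE), mutual information, concavity, matrix denoising, free probability, non-Gaussian noise.**

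## I. Introduction

Wu and Verdú [1] showed that the MMSE is concave in the input distribution for every channel, and strictly concave for additive Gaussian noise. This paper examines the same property in matrix denoising, where the role of the input distribution is played by the distribution of the eigenvalues.

Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R$. Let $X_d$ and $N_d$ be independent real symmetric $d\times d$ matrices whose laws are invariant under orthogonal conjugation. We assume that their empirical spectral distributions converge in probability to $\mu,\nu\in\mathcal P$, and that each moment of their operator norms is bounded in $d$. With $Y_d=X_d+N_d$ and $\mathrm{tr}=\frac1d\mathrm{Tr}$, define

$$\mathsf{mmse}_d=\mathbb E\,\mathrm{tr}\,(X_d-\mathbb E[X_d|Y_d])^2. \tag{1}$$

The limit is described by free self-adjoint operators $\mathsf x,\mathsf n$ with laws $\mu,\nu$ under a trace $\tau$. The law of $\mathsf y=\mathsf x+\mathsf n$ is the free convolution $\mu\boxplus\nu$. Writing $\mathbb E[\cdot|\mathsf y]$ for the orthogonal projection onto functions of $\mathsf y$, define

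$$m(\mu,\nu)=\tau\big[(\mathsf x-\mathbb E[\mathsf x|\mathsf y])^2\big], \tag{2}$$

$$I(\mu,\nu)=\Sigma(\mu\boxplus\nu)-\Sigma(\nu), \tag{3}$$

where $\Sigma(\rho)=\iint\log|s-s'|\,\rho(\mathrm ds)\rho(\mathrm ds')$ is the free entropy [2], and (3) requires $\Sigma(\nu)>-\infty$.

Is $\mu\mapsto m(\mu,\nu)$ concave? The argument of [1], which reveals the component of a mixture to the estimator, does not apply. Mixing the laws of two matrices selects one of two spectra at random. Mixing their spectra produces a single matrix that has eigenvalues of both kinds, and $\mu\boxplus\nu$ is not affine in $\mu$.

In Section II we verify that $\mathsf{mmse}_d\to m(\mu,\nu)$. The estimator attaining this limit is due to Bun, Allez, Bouchaud and Potters [3]. Its optimality among polynomial estimators of bounded degree and among fixed functions of $Y_d$ was shown in [4] and [5], respectively. Gaussian noise is treated in [6], [7]. We include a short proof covering all estimators, so that our results concern the actual MMSE.

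Section III contains the main result. Assuming that $\nu$ is not a point mass, we show that:

- If $\nu$ is not a semicircle law, then $m(\cdot,\nu)$ is not concave, even on finitely supported spectra.
- If $\nu$ is a semicircle law, then $m(\cdot,\nu)$ is strictly concave. This is the easier direction, and follows from Biane's description [8] of $\mu\boxplus\nu$.

In Section IV we study the free mutual information (3). For Gaussian noise, [7, Theorem 3] identifies it, up to a constant factor, with the limit of $d^{-2}I(X_d;Y_d)$, assuming that the estimator of [3] is optimal. For general noise we take (3) as a definition. We show that:

- $I(\cdot,\nu)$ is strictly concave whenever $\nu$ is freely infinitely divisible and $\Sigma(\nu)>-\infty$.
- $I(\cdot,\nu)$ is not concave for some $\nu$ with a bounded density.

The free Stam and entropy monotonicity inequalities (see [9], [10] and the references therein) concern sums of free variables, whereas the operation here is a mixture. A different concavity property that holds for Gaussian channels and fails for others is studied in [11].

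## II. The Limiting MMSE

Let $\mathbb C^+$ be the upper half-plane, $G_\mu(z)=\int\frac{\mu(\mathrm dx)}{z-x}$ and $G=G_{\mu\boxplus\nu}$. We use the following standard facts.

1) *Asymptotic freeness* [12]: $\mathbb E\,\mathrm{tr}\,P(X_d,N_d)\to\tau[P(\mathsf x,\mathsf n)]$ for every noncommutative polynomial $P$.

2) *Subordination* [2], [13]: There are holomorphic maps $\omega,\tilde\omega:\mathbb C^+\to\mathbb C^+$, both equal to $z+O(1)$ at infinity, such that
$$G=G_\mu(\omega)=G_\nu(\tilde\omega),\qquad \omega+\tilde\omega=z+1/G, \tag{4}$$
and $\mathbb E[(z-\mathsf y)^{-1}|\mathsf x]=(\omega(z)-\mathsf x)^{-1}$.

3) *The R-transform* [14]: $R(\zeta)=G_\nu^{-1}(\zeta)-1/\zeta$ is holomorphic near $0$, and $R(0)$ and $R'(0)$ are the mean and variance of $\nu$. It is affine only for semicircle laws and point masses. By (4), for large $z$,
$$\omega(z)+R(G(z))=z. \tag{5}$$

**Theorem 1.** *Under the assumptions of Section I, $\mathsf{mmse}_d\to m(\mu,\nu)$ as $d\to\infty$.*

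*Proof:* Appendix A. ∎

Since $\mathsf x-\mathbb E[\mathsf x|\mathsf y]=\mathbb E[\mathsf n|\mathsf y]-\mathsf n$, we have $m(\mu,\nu)=m(\nu,\mu)$. Translating $\nu$ and dilating both measures do not affect concavity. Hence, through the end of Section III, the proofs assume that $\nu$ has mean zero and variance one.

Call a holomorphic function *real* if it is real on the real axis. For such a function $\phi$ on a disc centered at $0$, let $[\phi](\zeta)=\operatorname{Im}\phi(\zeta)/\operatorname{Im}\zeta$. This extends to a real-analytic function that is even in $\operatorname{Im}\zeta$, with

$$[\phi](s+it)=\phi'(s)-t^2\phi'''(s)/6+O(t^4).$$

Let $\Delta$ be a disc centered at $0$ on which $R$ is holomorphic, and put $T(\zeta)=\zeta R(\zeta)$ and $S(\zeta)=\int_0^\zeta (T')^2$. The expansion shows that there is a smooth function $A$ on $\Delta$ such that

$$[T]^2-[S]=(\operatorname{Im}\zeta)^2A,\qquad A=(T'')^2/3\ \text{ on the real axis}. \tag{6}$$

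**Lemma 1.** *Suppose that $G$ extends continuously to $\overline{\mathbb C^+}$ with values in $\Delta$, and let $q=-\operatorname{Im}G$. Then*
$$1-m(\mu,\nu)=\frac1\pi\int_{\mathbb R}q(y)^3A(G(y))\,\mathrm dy. \tag{7}$$

*Proof:* By analytic continuation, (5) holds on $\mathbb C^+$. Subordination gives $\tau[\mathsf x(z-\mathsf y)^{-1}]=\omega G-1$, so
$$\tau[\mathsf n(z-\mathsf y)^{-1}]=(z-\omega)G=T(G).$$
By Stieltjes inversion, $\mathsf y$ has density $q/\pi$ and $\mathbb E[\mathsf n|\mathsf y]=[T](G(\mathsf y))$, which is the formula of [3]. Thus $1-m=\frac1\pi\int q\,[T](G)^2\mathrm dy$. Since $S(G(z))=O(z^{-3})$, Cauchy's theorem gives $\int q\,[S](G)\,\mathrm dy=-\operatorname{Im}\int S(G)\,\mathrm dy=0$. Now apply (6). ∎

## III. Concavity of MMSE

**Theorem 2.** *Let $\nu\in\mathcal P$ not be a point mass. The following are equivalent:*

*a) $\nu$ is a semicircle law;*

*b) $m(\cdot,\nu)$ is strictly concave on $\mathcal P$;*

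*c) $m(\cdot,\nu)$ is concave on the finitely supported probability measures.*

**Remark 1.** By symmetry, for an input spectrum that is not a point mass, the MMSE is concave in the noise spectrum if and only if the input spectrum is a semicircle law. In the scalar channel, both concavity properties hold for all distributions [1, Corollary 1].

Clearly b) implies c). The other two implications are proved below.

### A. Semicircular noise

**Lemma 2.** *Let $\sigma$ be the standard semicircle law and $V_\mu(u,v)=\int\frac{\mu(\mathrm dx)}{(u-x)^2+v^2}$. For every $\mu\in\mathcal P$,*
$$m(\mu,\sigma)=1-\frac8\pi\int_0^\infty\!\!\int_{\mathbb R}v^2\,\big(V_\mu(u,v)-1\big)_+\,\mathrm du\,\mathrm dv. \tag{8}$$

*Proof:* Let $v_\mu(u)=\inf\{v>0:V_\mu(u,v)\le1\}$ and $H_\mu(\omega)=\omega+G_\mu(\omega)$. By [8], $v_\mu$ is continuous, and analytic where positive. Moreover, $H_\mu$ maps the region above its graph conformally onto $\mathbb C^+$, extends to a homeomorphism of the closures, and has inverse $\omega(z)$. In particular $q=v_\mu(u)$ at the image of $u+iv_\mu(u)$.

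Here $R(\zeta)=\zeta$ and $A=4/3$, so (7) becomes the known formula $1-m=\frac4{3\pi}\int q^3$ [6], [7].

Fix $v>0$ and a component $(u_1,u_2)$ of $\{u:v_\mu(u)>v\}=\{u:V_\mu(u,v)>1\}$. Let $\Gamma$ be the graph of $v_\mu$ over this component. Then

$$\int_{H_\mu(\Gamma)}(q-v)\,\mathrm dy=-\operatorname{Im}\int_\Gamma(G_\mu+iv)(1+G_\mu')\,\mathrm d\omega=\int_{u_1}^{u_2}v\,(V_\mu(u,v)-1)\,\mathrm du.$$

Indeed, the term containing $G_\mu'$ has primitive $\frac12(G_\mu+iv)^2$, which is real at both endpoints. In the other term we replace $\Gamma$ by the horizontal segment with the same endpoints. Summing over components and using $q^3=6\int_0^\infty v(q-v)_+\mathrm dv$ gives (8). ∎

*Proof of a) ⇒ b):* Since $V_\mu$ is linear in $\mu$, (8) is concave. Equality for a nontrivial mixture of $\mu_0$ and $\mu_1$ forces $(V_{\mu_0}-1)(V_{\mu_1}-1)\ge0$ everywhere. As $V_\mu$ is strictly decreasing in $v$, it follows that $v_{\mu_0}=v_{\mu_1}$. Then $H_{\mu_1}\circ H_{\mu_0}^{-1}$ is an automorphism of $\mathbb C^+$ equal to $z+o(1)$ at infinity, hence the identity. Therefore $\mu_0=\mu_1$. ∎

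### B. Dilute spectra

For the converse we compute the MMSE of spectra made of light, well-separated atoms. Given a finite positive measure $\mu=\sum_jp_j\delta_{a_j}$ with finitely many atoms, call

$$g_j(\omega)=G_\mu(\omega)-\frac{p_j}{\omega-a_j}$$

the *field* at $a_j$. We say that $\mu$ is *$\delta$-dilute* if the closed discs $\{|\omega-a_j|\le3\sqrt{p_j}\}$ are disjoint, $p_j<\delta^2$, and $|g_j|,|g_j'|<\delta$ on the $j$th disc, for every $j$. Let $\mathcal H$ be the real Banach space of bounded real holomorphic functions on $\{|w|<3\}$.

**Lemma 3.** *There exist $0<\delta\le1/10$ and a smooth function $f(\epsilon,\gamma,h)$ with values in $(0,2)$, defined for $\epsilon,\gamma\in(-\delta,\delta)$ and $\|h\|_{\mathcal H}<3\delta$, with the following properties.*

*1) For $h(w)=\beta w$,*
$$\frac1{f(0,\gamma,h)}=D(\gamma,\beta)\triangleq\frac{\beta+1/R'(\gamma)}{b(\gamma)^2},\qquad b(\gamma)\triangleq1+\frac{\gamma R''(\gamma)}{2R'(\gamma)}. \tag{9}$$

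*2) Define*
$$E_a(p,g)=p^2f\Big(\sqrt p,\ g(a),\ w\mapsto w\int_0^1g'(a+s\sqrt p\,w)\,\mathrm ds\Big). \tag{10}$$
*Then every $\delta$-dilute probability measure satisfies*
$$1-m(\mu,\nu)=\Psi(\mu)\triangleq\sum_jE_{a_j}(p_j,g_j). \tag{11}$$

*Proof:* Appendix B. ∎

**Remark 2.** A light atom thus contributes approximately $p^2/D(\gamma,\beta)$, where $p$, $\gamma=g(a)$ and $\beta=g'(a)$ are all linear in $\mu$. This expression is convex only if $D$ is concave. Since $D$ is affine in $\beta$, that requires the slope $b^{-2}$ to be constant. To turn this observation into a proof, we must vary the field at one atom while making the second-order contribution of all the others negligible.

### C. Non-semicircular noise

*Proof of c) ⇒ a):* Assume c), and suppose that $\nu$ is not a semicircle law.

*Step 1: Removing the normalization.* The sum $\Psi(\mu)$ is also defined for $\delta$-dilute measures of total mass $|\mu|<1$. Let $U_K$ be uniform on $\{K^2,2K^2,\dots,K^3\}$. For large $K$, the probability measure $\mu+(1-|\mu|)U_K$ is $\delta$-dilute. The new atoms contribute at most $2/K$ to (11), and they change the fields at the old atoms by $O(K^{-2})$. Hence
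$$\Psi(\mu)=1-\lim_{K\to\infty}m\big(\mu+(1-|\mu|)U_K,\nu\big).$$
The completed measure is affine in $\mu$. By c), $\Psi$ is convex on every segment of $\delta$-dilute measures of mass less than one.

*Step 2: A direction of negative curvature.* Since $R''\not\equiv0$, the analytic function $b$ is not constant. Choose $0<p_2<\delta^2$ with $b'(p_2/4)\ne0$. An atom of mass $p_2$ at $-4$ creates a field with value $\gamma=p_2/4$ and derivative $\beta=-p_2/16$ at the origin. At this point
$$D_{\beta\beta}=0,\qquad D_{\gamma\beta}=-2b'/b^3\neq0,$$
so the Hessian of $D$ is indefinite. Choose $(\dot\gamma,\dot\beta)$ such that $D(t)=D(\gamma+t\dot\gamma,\beta+t\dot\beta)$ has $D''(0)>0$, and put $\lambda=D'(0)/D(0)$. Then
$$\frac{\mathrm d^2}{\mathrm dt^2}\frac{(1+\lambda t)^2}{D(t)}\bigg|_{t=0}=-\frac{D''(0)}{D(0)^2}<0. \tag{12}$$

Let $B_1,B_2$ be the closed unit discs centered at $0$ and $-4$, and let $B=B_1\cup B_2$. For $0<p_1<\delta^2$ and a real holomorphic function $\ell$ near $B$, define
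$$Q(\ell)=\frac{\mathrm d^2}{\mathrm dt^2}\bigg|_{t=0}\Big[E_0\Big(p_1(1+\lambda t),\frac{p_2}{\omega+4}+t\ell\Big)+E_{-4}\Big(p_2,\frac{p_1(1+\lambda t)}{\omega}+t\ell\Big)\Big].$$
By (10) and Cauchy's estimates, $Q$ is continuous in the uniform norm on $B$. Take
$$\ell_*(\omega)=\begin{cases}\dot\gamma+\dot\beta\omega&\text{near }B_1,\\-\lambda p_1/\omega&\text{near }B_2.\end{cases}$$
For $\ell=\ell_*$, the second term in the bracket does not depend on $t$. The first equals
$$p_1^2(1+\lambda t)^2\,\phi\big(\sqrt{p_1(1+\lambda t)},\,t\big),$$
where $\phi$ is smooth near $(0,0)$, does not depend on $p_1$, and satisfies $\phi(0,t)=1/D(t)$. Thus $Q(\ell_*)/p_1^2$ tends to (12) as $p_1\to0$. Fix $p_1$ so small that $Q(\ell_*)<0$.

*Step 3: Realizing the field.* The function $\ell_*$ is a uniform limit on $B$ of finite sums
$$\ell(\omega)=\sum_i\frac{c_i}{\omega-x_i},\qquad c_i\in\mathbb R,\quad x_i\in[2,3]. \tag{13}$$
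This is Runge's argument. A complex measure on $B$ annihilating all such sums has a Cauchy transform that vanishes on $[2,3]$, hence on the connected set $\mathbb C\setminus B$. It therefore annihilates $\ell_*$, by Cauchy's formula. The Hahn–Banach theorem gives approximations with complex coefficients, which can be replaced by their real parts because $\ell_*$ is real.

Replacing each pole in (13) by $K$ distinct nearby poles with coefficients $c_i/K$ changes $\ell$ arbitrarily little on $B$, and divides $\sum c_i^2$ by $K$. We can therefore choose (13), with distinct poles, so that
$$Q(\ell)+4\sum_ic_i^2<0. \tag{14}$$

*Step 4: Conclusion.* Consider
$$\mu_{s,t}=p_1(1+\lambda t)\delta_0+p_2\delta_{-4}+\sum_i(s+tc_i)\delta_{x_i}.$$
For each small $s>0$ and all $t$ in a neighborhood of zero, this is a positive $\delta$-dilute measure of mass less than one.

Differentiate $\Psi(\mu_{s,t})$ twice in $t$ at $t=0$, and let $s\to0$. The contribution of the atoms at $0$ and $-4$ tends to $Q(\ell)$. The term of $\Psi$ belonging to $x_i$ is
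$$(s+tc_i)^2\phi_i(\sqrt{s+tc_i},s,t),$$
where $\phi_i$ is smooth near the origin and less than $2$. Its second derivative at $t=0$ is $2c_i^2\phi_i(0,0,0)+O(\sqrt s)$. By (14), $\partial_t^2\Psi(\mu_{s,t})|_{t=0}<0$ for small $s$. This contradicts Step 1. ∎

## IV. Concavity of Mutual Information

A measure $\nu\in\mathcal P$ is freely infinitely divisible if and only if
$$R(\zeta)=c+\int\frac{\zeta}{1-s\zeta}\,\Lambda(\mathrm ds) \tag{15}$$
for some $c\in\mathbb R$ and some finite, compactly supported positive measure $\Lambda$ [14, Lecture 13]. Semicircle and Marchenko–Pastur laws are examples.

**Theorem 3.** *If $\nu\in\mathcal P$ is freely infinitely divisible and $\Sigma(\nu)>-\infty$, then $I(\cdot,\nu)$ is finite and strictly concave on $\mathcal P$.*

*Proof:* For $\eta>0$, a residue calculation gives
$$J_\eta(\rho)\triangleq\frac1\pi\int|G_\rho(x+i\eta)|^2\mathrm dx=\iint\frac{4\eta\,\rho(\mathrm ds)\rho(\mathrm ds')}{(s-s')^2+4\eta^2}. \tag{16}$$
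Consequently, if $\rho$ has a finite logarithmic moment,
$$\Sigma(\rho)=\int_0^\infty\Big(\frac{4\eta}{1+4\eta^2}-J_\eta(\rho)\Big)\mathrm d\eta. \tag{17}$$
We show that $\mu\mapsto J_\eta(\mu\boxplus\nu)$ is strictly convex for every $\eta$.

Let $\mu_t=(1-t)\mu_0+t\mu_1$ with $\mu_0\ne\mu_1$, and let $\xi=G_{\mu_1}-G_{\mu_0}$. By (15) and analytic continuation, $G=G_{\mu_t}(\omega)$ and $\omega=z-R(G)$ on all of $\mathbb C^+$. Put $\kappa=R'(G)G_{\mu_t}'(\omega)$. Taking absolute values inside the two integral representations gives
$$|\kappa|\le\frac{\operatorname{Im}R(G)}{\operatorname{Im}G}\cdot\frac{-\operatorname{Im}G}{\operatorname{Im}\omega}=1-\frac{\operatorname{Im}z}{\operatorname{Im}\omega}<1. \tag{18}$$
Free convolution is weakly continuous [15], so $\omega$ is continuous in $(z,t)$. By (18) and the implicit function theorem, it is smooth.

Write dots for derivatives in $t$. Differentiating the two equations yields
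$$\omega'=\frac1{1+\kappa},\qquad G'=G_{\mu_t}'(\omega)\,\omega',\qquad\dot G=\xi(\omega)\,\omega',\qquad\dot\omega=-R'(G)\dot G.$$
Hence
$$\ddot G=\partial_z\big(\xi(\omega)\dot\omega\big)=-\partial_z\big(R'(G)\dot G^2/\omega'\big).$$
On the line $\operatorname{Im}z=\eta$ we have $G=O(z^{-1})$ and $\dot G,\ddot G=O(z^{-2})$, uniformly in $t$. Differentiating under the integral and integrating by parts, we obtain
$$\frac{\mathrm d^2}{\mathrm dt^2}J_\eta(\mu_t\boxplus\nu)=\frac2\pi\int\Big(|\dot G|^2+\operatorname{Re}\frac{R'(G)\,\overline{G'}\,\dot G^2}{\omega'}\Big)\mathrm dx. \tag{19}$$
The integrand is at least $(1-|\kappa|)|\dot G|^2$, and $\dot G$ is a nonzero holomorphic function. Thus (19) is positive.

Writing a finitely supported $\mu$ as a mixture of point masses gives $J_\eta(\mu\boxplus\nu)\le J_\eta(\nu)$. This extends to $\mathcal P$ by weak continuity, so $0\le I(\mu,\nu)<\infty$. Strict concavity now follows from (17). ∎

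**Corollary 1.** *If $\nu$ is a Marchenko–Pastur law without an atom, as for full-rank Wishart noise, then $I(\cdot,\nu)$ is strictly concave while $m(\cdot,\nu)$ is not concave.*

The divisibility assumption in Theorem 3 cannot simply be dropped.

**Theorem 4.** *There exists $\nu\in\mathcal P$ with a bounded density such that $I(\cdot,\nu)$ is not concave on the finitely supported probability measures.*

*Proof:* Appendix C. ∎

**Remark 3.** We do not determine the exact class of noise spectra for which $I(\cdot,\nu)$ is concave.

## Appendix A: Proof of Theorem 1

*Proof:* Polynomial estimators and asymptotic freeness give $\limsup\mathsf{mmse}_d\le m(\mu,\nu)$. The lower bound follows the averaging argument familiar from quantum ergodicity [16].

Averaging an estimator over orthogonal conjugations does not increase its error. The averaged estimator commutes with the reflections in the eigenspaces of $Y_d$, and hence with $Y_d$. Write $X_{ij}$ for the entries of $X_d$ in an eigenbasis of $Y_d$ with eigenvalues $\lambda_i$, and put $r_d=(u+i\eta-Y_d)^{-1}$. Then
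$$\mathbb E\,\mathrm{tr}X_d^2-\mathsf{mmse}_d\le\frac1d\,\mathbb E\sum_{\lambda_i=\lambda_j}X_{ij}^2\le\frac\eta\pi\int\mathbb E\,\mathrm{tr}(X_dr_dX_dr_d^*)\,\mathrm du, \tag{20}$$
because, as in (16), the last expression assigns to $X_{ij}^2$ the weight $4\eta^2/((\lambda_i-\lambda_j)^2+4\eta^2)$.

For fixed $\eta$, the integrand is $O((1+u^2)^{-1})$ uniformly in $d$, by the moment assumption. By polynomial approximation, it tends to $\tau(\mathsf xr\mathsf xr^*)$, where $r=(z-\mathsf y)^{-1}$ and $z=u+i\eta$. With $\hat{\mathsf x}=\mathbb E[\mathsf x|\mathsf y]$, we claim that
$$\tau(\mathsf xr\mathsf xr^*)\le\tau(\hat{\mathsf x}^2rr^*)+1. \tag{21}$$
Use (21) for $|u|\le\|\mathsf y\|+1$, and the bound $\|\mathsf x\|^2/(|u|-\|\mathsf y\|)^2$ elsewhere. Since $\frac\eta\pi\int rr^*\mathrm du=1$, the right side of (20) has limit at most $\tau(\hat{\mathsf x}^2)+O(\eta)$. Letting $\eta\to0$ proves the theorem.

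It remains to prove (21). A *word* is a nonempty alternating product of centered bounded functions of $\mathsf x$ and of $\mathsf n$. Let $\mathcal K$ be the closed span in $L^2(\tau)$ of the words beginning with a function of $\mathsf n$. It is stable under right multiplication by $\mathsf x$. By freeness, words beginning with a function of $\mathsf x$ are orthogonal to $\mathbb C+\mathcal K$, and $1$ is orthogonal to $\mathcal K$.

We use a standard factorization of the resolvent (cf. [17]). By (4), the elements
$$\mathsf a=G^{-1}(\omega-\mathsf x)^{-1}-1,\qquad\mathsf b=G^{-1}(\tilde\omega-\mathsf n)^{-1}-1$$
are centered, and
$$G\cdot(z-\mathsf y)=(1+\mathsf b)^{-1}(1-\mathsf b\mathsf a)(1+\mathsf a)^{-1}.$$
For large $z$, both $\mathsf a$ and $\mathsf b$ have small norm, so
$$\mathsf e\triangleq(\omega-\mathsf x)r=\sum_{k\ge0}(\mathsf b\mathsf a)^k(1+\mathsf b)\in1+\mathcal K.$$
By analyticity, $\mathsf e\in1+\mathcal K$ for every $z\in\mathbb C^+$.

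Put $\mathsf k=|\omega-\mathsf x|^{-2}$, $t=\tau(\mathsf k\mathsf x)/\tau(\mathsf k)$ and $\mathsf c=\mathsf x-t$. Then $\mathsf k\mathsf c$ is centered, and the orthogonality relations give
$$\tau(\mathsf crr^*)=\tau(\mathsf k\mathsf c\,\mathsf e\mathsf e^*)=0,\qquad\tau(\mathsf cr\mathsf cr^*)=\tau(\mathsf k\mathsf c\,\mathsf e\mathsf c\mathsf e^*)=\tau(\mathsf k\mathsf c^2).$$
Since $r$ is normal, $\tau(\mathsf xr\mathsf xr^*)=\tau(\mathsf k\mathsf c^2)+t^2\tau(rr^*)$. By the choice of $t$, the first term is at most $\tau(\mathsf k(\mathsf x-\operatorname{Re}\omega)^2)\le1$. Also $t\,\tau(rr^*)=\tau(\hat{\mathsf x}rr^*)$, so the second term is at most $\tau(\hat{\mathsf x}^2rr^*)$ by the Cauchy–Schwarz inequality. This proves (21). ∎

## Appendix B: Proof of Lemma 3

*Proof:* For $w=\rho e^{i\theta}$ with $\frac12<\rho<2$, put $\zeta=\gamma+\epsilon(1/w+h(w))$ and consider the equation
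$$\rho^{-2}=\frac1{[R](\zeta)}+[h](w). \tag{22}$$
At $(\epsilon,\gamma,h)=0$ it reads $\rho^{-2}=1$. By the implicit function theorem and compactness in $\theta$, for small $\delta$ it has a solution $\rho(\theta;\epsilon,\gamma,h)$ near $1$ that is smooth in all its arguments. Let $\Gamma$ be the resulting arc, with $\theta$ running from $\pi$ to $0$, and define the smooth function
$$f(\epsilon,\gamma,h)=\frac1\pi\operatorname{Re}\int_\Gamma\Big(\frac{\operatorname{Im}w}{[R](\zeta)}\Big)^3A(\zeta)\Big(1+R'(\zeta)\big(h'(w)-w^{-2}\big)\Big)\mathrm dw. \tag{23}$$

If $\epsilon=0$ and $h(w)=\beta w$, then $\Gamma$ is the half-circle with $\rho^{-2}=\beta+1/R'(\gamma)$. On it,
$$\big(1+R'(\gamma)(\beta-w^{-2})\big)\mathrm dw=2R'(\gamma)\rho^{-2}\,\mathrm d\operatorname{Re}w.$$
Since $\int_\Gamma(\operatorname{Im}w)^3\,\mathrm d\operatorname{Re}w=3\pi\rho^4/8$, (6) gives
$$f=\frac{\rho^2\,T''(\gamma)^2}{4R'(\gamma)^2}=\rho^2b(\gamma)^2.$$
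This is (9). In particular $f(0,0,0)=1$. Shrink $\delta$ so that $0<f<2$ and $\{|\zeta|\le3\delta\}\subset\Delta$.

Now let $\mu$ be a $\delta$-dilute probability measure. Let $(\epsilon_j,\gamma_j,h_j)$ be the arguments of $f$ in (10) for the $j$th atom, and let $\Gamma_j$ be the associated arc. With these parameters, $G_\mu(a_j+\epsilon_jw)=\zeta$. Let $\Omega$ be the part of $\mathbb C^+$ outside the disjoint arcs $a_j+\epsilon_j\Gamma_j$.

On the circles $|\omega-a_j|=\epsilon_j/2$ we have $|G_\mu|<3\delta$, and the maximum principle extends this bound to their common exterior. Hence
$$H(\omega)=\omega+R(G_\mu(\omega))$$
is holomorphic near $\overline\Omega$. On the $j$th arc, (22) gives
$$-\operatorname{Im}\zeta=\frac{\epsilon_j\operatorname{Im}w}{[R](\zeta)}, \tag{24}$$
so $H$ is real there. It is also real on the rest of $\partial\Omega$, and $H(\omega)=\omega+O(1/\omega)$ at infinity.

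By the minimum principle, $H$ maps $\Omega$ into $\mathbb C^+$. The map is proper and takes large values exactly once, so it is a conformal bijection. By Carathéodory's theorem, it is a homeomorphism of the closures. By (5), its inverse agrees with $\omega(z)$ near infinity, hence everywhere.

Therefore $G=G_\mu\circ H^{-1}$ satisfies the hypothesis of Lemma 1, and $q$ vanishes off the images of the arcs. On the $j$th arc, $q$ is given by (24), and
$$\mathrm dy=\epsilon_j\Big(1+R'(\zeta)\big(h_j'(w)-w^{-2}\big)\Big)\mathrm dw.$$
Its contribution to (7) is $\epsilon_j^4f(\epsilon_j,\gamma_j,h_j)$, which proves (11). ∎

## Appendix C: Proof of Theorem 4

*Proof:* We first construct a noise with unbounded support, for which free convolution is defined in [15], and truncate it at the end. Let $\beta=1/100$, $\epsilon>0$ and
$$F(z)=z+i-\frac{1-2\beta}{z+i}-\frac{\beta\epsilon^2}{z+i\epsilon}.$$
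On $\overline{\mathbb C^+}$ we have $\operatorname{Im}F\ge1$ and $\operatorname{Re}F'\ge\beta$. Thus $1/F=G_\nu$ for a probability measure $\nu$ with a bounded density of order $x^{-2}$ at infinity. Moreover, $G_\nu$ is injective near $K=\overline{\mathbb C^+}\cup\{\infty\}$. The set $W=G_\nu(K)$ is a closed Jordan domain that meets $\mathbb R$ only at $0$, and $R$ is holomorphic near $W$.

Consider the following continuous quadratic form on $L^2(\mathbb C^+)$:
$$\mathcal Q(u)=\frac1\pi\iint_{\mathbb C^+}\Big(\operatorname{Re}\Big[u^2\Big(1-\frac1{F'}\Big)\frac{\overline{G_\nu'}}{G_\nu'}\Big]-|u|^2\Big).$$
Let $k(z)=2+(z+i)^{-2}$, $u(z)=k(z)(z+i)^{-2}$ and $u_\epsilon(z)=\epsilon^{-1}u(z/\epsilon)$. As $\epsilon\to0$, we have $F'(\epsilon z)\to\beta k(z)$ and $F(\epsilon z)\to(2-2\beta)i$. Direct integration gives
$$\frac1\pi\iint|u|^2\le\frac94,\qquad\frac1\pi\iint\frac{u^2\bar k}{k^2}=\frac1\pi\iint\frac{\bar k}{(z+i)^4}=-\frac1{16}.$$
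By dominated convergence, $\lim_{\epsilon\to0}\mathcal Q(u_\epsilon)\ge\frac1{16\beta}-\frac92>0$. Fix $\epsilon$ with $\mathcal Q(u_\epsilon)>0$.

The function $-(u_\epsilon/G_\nu')\circ G_\nu^{-1}$ is continuous on $W$, holomorphic inside, and real at $0$. Extend it by reflection to the union of $W$ and its mirror image, a compact set with connected complement. By Mergelyan's theorem, it is a uniform limit of real polynomials there. Since $G_\nu'\in L^2(\mathbb C^+)$, some real polynomial $P(\zeta)=\sum_{j=1}^Lc_j\zeta^{j-1}$ satisfies
$$\mathcal Q\big(-P(G_\nu)G_\nu'\big)>0. \tag{25}$$

Let $\mu^s$ be uniform on $\{0,s,\dots,Ls\}$. Let $\pi^s$ be the signed measure on these points with total mass zero and first $L$ moments $c_1,\dots,c_L$. Its weights are $O(s^{-L})$. Hence, as $s\to0$,
$$G_{\mu^s}(\omega)\to1/\omega,\qquad G_{\pi^s}(\omega)\to\omega^{-2}P(1/\omega),$$
uniformly for $|\omega|\ge1/2$. For each $s$, the measure $\mu_t=\mu^s+t\pi^s$ is a probability measure when $|t|$ is small.

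For small $s$ and $t$, the map $\omega\mapsto\omega+R(G_{\mu_t}(\omega))$ is a small holomorphic perturbation of $F^{-1}$ near the compact subset $F(K)$ of the Riemann sphere. It therefore has an inverse near $K$, which is analytic in $t$ and, by (5), is the subordination function. In particular $G=1/z+O(z^{-2})$ and $\dot G,\ddot G=O(z^{-2})$, uniformly. The derivation of (19) applies, and (17) may be differentiated twice under the integral.

At $t=0$, as $s\to0$, we have $\omega\to F$, $G\to G_\nu$ and $\dot G\to-P(G_\nu)G_\nu'$. Since $R'(G_\nu)G_\nu'=1-F'$, (17) and (19) give
$$\frac{\mathrm d^2}{\mathrm dt^2}\Sigma(\mu_t\boxplus\nu)\bigg|_{t=0}\to2\,\mathcal Q\big(-P(G_\nu)G_\nu'\big).$$
By (25), there are $s,t>0$ such that
$$\Sigma(\mu_t\boxplus\nu)+\Sigma(\mu_{-t}\boxplus\nu)>2\,\Sigma(\mu_0\boxplus\nu). \tag{26}$$

Finally, let $\nu_M$ be $\nu$ conditioned on $[-M,M]$. For fixed $\mu\in\mathcal P$, the measures $\mu\boxplus\nu_M$ converge weakly to $\mu\boxplus\nu$ [15]. Their densities are uniformly bounded, by (4). Their tail probabilities are uniformly $O(1/x)$, since adding $\mathsf x$ shifts quantiles by at most $\|\mathsf x\|$. Hence their free entropies converge, and (26) holds with $\nu_M$ in place of $\nu$ for large $M$. ∎
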